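\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Distributed robust estimation under differential privacy:\\
the minimax rate for a fixed number of transmissions}
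\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $p$-dimensional M-estimation on $m$ machines with $n$ observations each, where every machine must satisfy $\mu$-Gaussian differential privacy and a fraction $\alpha$ of the messages is Byzantine, this paper constructs a Newton-type estimator that uses $T\ge2$ vectors per machine, one in each round. Its error is of order
\[
\Big(\alpha+\sqrt{\frac pm}\Big)\Big(\frac1{\sqrt n}+\frac{\sqrt p\log n}{n\mu}\Big)+\Big(\frac pn\Big)^{2^{T-1}} .
\]
Once $p$ exceeds a multiple of $\log n$, no private protocol with $T$ rounds improves on this by more than a constant factor, however long its messages are. We assume sub-exponential gradients and Hessians, polynomially many machines, and polynomially small private estimation error on a single machine. Compared with the quasi-Newton estimator of Wang, Zhu and Zhu (2024), three vectors replace five, the Byzantine term is smaller by $\sqrt p$, the dimension may be nearly linear in $n$, and privacy holds for every data set. At a fixed privacy level, linear functionals of the parameter have asymptotically normal estimators with efficiency arbitrarily close to one.
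\end{abstract}

\section{Introduction}
Hospitals, banks and other holders of personal records often wish to fit a common model without pooling their data. They can do so by sending randomized summaries to a central processor. Each exchange takes time and reveals something about the records, so the number of exchanges should be small. Some participants may also be faulty or dishonest, and the noise that protects honest participants makes false reports harder to recognize.

These requirements interact. A summary computed from one local sample is biased, and collecting more summaries does not reduce the bias. Robust aggregation adds a bias of its own, and privacy limits the corrections that a machine can make. This paper determines the accuracy that can be reached with a given number of exchanges.

\subsection{Problem formulation}
Let $X$ have an unknown distribution on a sample space of unrestricted dimension, and let $f(x,\cdot)$ be a known convex loss on $\Theta\subset\mathbb R^p$. The target is
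\begin{equation}
\theta^*=\argmin_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\E f(X,\theta).
\end{equation}
Each of $m$ node machines stores $n$ independent copies of $X$. The central processor holds no data. In a protocol with $T$ rounds, every machine sends one message per round. The message may depend on the machine's data, on private and public randomness, and on all messages delivered in earlier rounds. The estimator is a function of the \emph{transcript}, which consists of the delivered messages and the public randomness.

In each round an adversary reads the messages and overwrites at most $\alpha m$ of them. It knows the protocol and the distribution of $X$, and it learns about the data of honest machines only through their messages. A fixed set of $\alpha m$ Byzantine machines is a special case.

The closest earlier result is Theorem 4.3 of Wang, Zhu and Zhu \cite{WZZ}. Their protocol transmits five vectors per machine and aggregates them by a composite quantile rule, building on \cite{ZY,Tu}. When $p^2\log^2n=o(n)$, $\log^3n=o(m)$ and $\alpha=O(1/\log n)$, their theorem gives the error
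\begin{equation}\label{old}
O_p\big(\alpha\sqrt{p/n}+\sqrt{p/(mn)}\big).
\end{equation}
It also gives asymptotic normality, with reported efficiency up to $0.955$, when
\begin{equation}\label{oldclt}
\alpha\sqrt{pm}\to0,\qquad mp^9\log^6n=o(n^5).
\end{equation}
Their privacy guarantee holds with high probability over the data.

Without privacy, \cite{Yin} proved the lower bound $\alpha/\sqrt n+\sqrt{p/(mn)}$, and the iterative methods of \cite{Zhu} have a Byzantine term $\sqrt{\alpha/n}$ under a covariance bound. Without Byzantine machines, \cite{APP} found the private rate of M-estimation up to logarithmic factors under sub-Gaussian tails. Their two-round Newton method is nearly optimal for $m\ll n^2$. Optimization under both constraints is studied in \cite{All,Isl,Xia}. For a univariate mean with contamination before privatization, the two costs separate \cite{NBY}. Attacks on privatized messages are known to be more harmful \cite{CSU,CS}. Lower bounds on interaction appear in \cite{AS,SSG,JMR,DF}, for one round, for restricted algorithms or for other problems. To our knowledge, the dependence of the present problem on the number of rounds was not known.

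\subsection{Contributions}
Our main result (Theorem \ref{main} and Corollary \ref{minimax}) identifies the minimax rate for every fixed $T\ge2$ as
\begin{equation}\label{rate}
\cR_T=\sigma\Big(\alpha+\sqrt{\frac pm}\Big)+\Big(\frac pn\Big)^{2^{T-1}},
\qquad \sigma=\frac1{\sqrt n}+\frac{\sqrt p\log n}{n\mu}.
\end{equation}
The upper bound holds under the assumptions of Section \ref{sec:ass}. The lower bound for the last term also requires $p\ge C\log n$. We point out four consequences.

(1) At a fixed privacy level, $T$ vectors give the error $\alpha/\sqrt n+\sqrt{p/(mn)}$ whenever $m\le(n/p)^{2^T-1}$. Two vectors handle $(n/p)^3$ machines, and three cover the whole range (\ref{oldclt}). For $\alpha=0$ the threshold on $m$ is sharp up to a constant factor.

(2) The Byzantine term in (\ref{old}) loses its factor $\sqrt p$. The fraction $\alpha$ may be any constant below $1/2$, and $p$ may be as large as $n^{1-c}$ for any fixed $c>0$.

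(3) Privacy holds for all data sets. Its cost is determined up to a constant, including the factor $\log n$ and the product with $\alpha$. The last term of (\ref{rate}) does not grow when privacy becomes stricter.

(4) Normal inference on a linear functional requires $\alpha\sqrt m\to0$ in place of $\alpha\sqrt{pm}\to0$, and the efficiency can be made arbitrarily close to one.

These gains are statistical. The procedure needs more computation than that of \cite{WZZ}, as explained in Section \ref{sec:disc}.

\subsection{Organization}
Section 2 fixes the notation and the privacy framework. Section 3 introduces the aggregation rule. Section 4 presents the estimator, its privacy guarantee and the lower bounds. Section 5 discusses limitations, and Section 6 lists the assumptions. The proofs follow in the Supplementary Materials.

\section{Preliminaries}
\subsection{Notations}
(1) The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $B(\theta,R)$ is a closed ball. We put $\clip_G(y)=y\min\{1,G/\|y\|\}$ and $\|U\|_{\psi_1}=\inf\{t>0:\E e^{|U|/t}\le2\}$.

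(2) The standard normal distribution function and density are $\Phi$ and $\varphi$. The vectors $Z,Z_0,Z_1,\dots$ are $\mathbf N(0,I_p)$ and are drawn afresh at each use.

(3) We write $H(\theta)=\E\nabla^2f(X,\theta)$, $H_*=H(\theta^*)$ and $\Sigma=\E\{\nabla f(X,\theta^*)\nabla f(X,\theta^*)^\top\}$.

(4) For $t\ge2$, $\cR_t$ is given by (\ref{rate}). For the first round we use
\[
\cR_1=\sigma_1\big(\alpha+\sqrt{p/m}\big)+p/n,\qquad \sigma_1=n^{-1/2}+\sqrt p\,(\log n)^2/(n\mu).
\]

(5) Limits are taken as $n\to\infty$, and $m,p,\alpha,\mu$ may vary with $n$. Positive constants $c,C$ may depend on $T$, on the constants $\Lambda,\kappa$ of Section \ref{sec:ass}, and on fixed tuning constants. All $O_p$ bounds are uniform over the admissible models and attacks.

\subsection{A brief review of Gaussian differential privacy}
Call two data sets adjacent if one record is replaced. A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for every adjacent pair, some Markov kernel maps $\mathbf N(0,1)$ and $\mathbf N(\mu,1)$ to the two output laws.

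\begin{lemma}[\cite{DRS}]\label{gdp}
If a vector statistic changes by at most $D$ in norm between adjacent data sets, adding $sZ$ with $s\ge D/\mu$ makes it $\mu$-GDP. The output laws of a $\mu$-GDP mechanism on adjacent data sets have Kullback--Leibler divergence at most $\mu^2/2$ and $\chi^2$-divergence at most $e^{\mu^2}-1$. The mechanism is $(\varepsilon,\delta)$-differentially private for every $\delta\in(0,1)$, with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.
\end{lemma}

A protocol is \emph{$\mu$-private} if, for each $j$ and each value of all other data, the transcript of its unattacked execution is a $\mu$-GDP function of the data of machine $j$. Thus $\mu$ is the total budget for all rounds, and the central processor is not trusted.

\section{Distributed quadrature quantile estimation}
A quantile of a nearly normal statistic differs from the normal quantile by Cornish--Fisher polynomials. These polynomials integrate to zero against $\varphi$, so a quadrature rule can cancel them without estimating any cumulant. Approximating a mean by a few quantiles goes back at least to \cite{PT}, and we use the expansion in the form given by \cite{HD}.

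Fix an integer $r\ge2$. Choose distinct nodes $z_1,\dots,z_K$ and real weights $w_1,\dots,w_K$ with
\begin{equation}\label{quad}
\sum_kw_kz_k^j=\int x^j\varphi(x)\,dx,\qquad 0\le j\le3r^2 .
\end{equation}
Gauss--Hermite quadrature is one such choice. Let $Y_1,\dots,Y_m$ be independent copies of $Y\in\mathbb R^p$, of which at most $\alpha m$ are overwritten. For a unit vector $v$, let $\hat Q_v$ be the empirical quantile function of the received vectors projected on $v$. Define
\begin{equation}\label{dir}
\hat Y(v)=\med\Big\{\hat Q_v\big(\tfrac{1-\kappa}2\big),\ \sum_kw_k\hat Q_v(\Phi(z_k)),\ \hat Q_v\big(\tfrac{1+\kappa}2\big)\Big\},
\qquad \hat s_v=\frac{\hat Q_v(\Phi(1))-\hat Q_v(\Phi(-1))}2 .
\end{equation}
We combine directions in the usual way (see \cite{LM}). Given a $1/2$-net $\mathcal V$ of the unit sphere with at most $5^p$ points, the Distributed Quadrature Quantile (DQQ) estimator is
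\begin{equation}\label{dqq}
\hat Y=\argmin_{\theta\in\Theta}\max_{v\in\mathcal V}|\ip v\theta-\hat Y(v)| .
\end{equation}

The next definition describes the messages to which the rule applies. The constant $c_0>0$ is fixed, and $\rho$ tends to zero.

\begin{definition}\label{reg}
A real variable $V=\xi+\sum_iU_i+W$, with finitely many $U_i$, is \emph{regular} if there is a $\sigma$-field $\cF$ such that:

(i) $\xi$ is $\cF$-measurable, $|\xi|\le\rho$ and $|\E\xi|\le\rho^r$;

(ii) given $\cF$, the $U_i$ and $W$ are independent and centered, $|U_i|\le\rho$, and $W$ is normal with variance at least $c_0$;

(iii) $|\Var(V\mid\cF)-1|\le\rho$.

A vector $Y$ has \emph{scale $s$ and remainder $b$} if there is a random vector $\Delta$ with $\E\|\Delta\|\le b$ and the following property. For every unit $v$ there are a number $s_v\in[c_0s,s/c_0]$ and a regular $V_v$ with
\[
\PP\big(\ip v{Y-\theta^*-\Delta}\ne s_vV_v\big)\le\rho^r,
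\]
whose normal part $W$ is independent of $\Delta$ given $\cF$ and the $U_i$.
\end{definition}

\begin{theorem}[Convergence rate of the DQQ estimator]\label{agg}
Let $Y$ have scale $s$ and remainder $b$. If $\alpha\le1/2-\kappa$ and $mp\rho^r\to0$, then
\begin{equation}\label{aggrate}
\|\hat Y-\theta^*\|=O_p\big(s\alpha+s\sqrt{p/m}+b\big).
\end{equation}
If also $m\to\infty$ and $\sqrt m(\alpha+b/s)\to0$, then for any deterministic unit vectors $v=v_n$ we have $\hat s_v/s_v\to1$ in probability and
\begin{equation}\label{aggclt}
\sqrt m\,\{\hat Y(v)-\ip v{\theta^*}\}/s_v\stackrel d\to\mathbf N(0,D_w).
\end{equation}
Here $D_w=\Var\{\sum_kw_k\II(N\le z_k)/\varphi(z_k)\}$ with $N\sim\mathbf N(0,1)$.
\end{theorem}

\begin{lemma}\label{eff}
For every $r$ and every $\tau>0$, some rule satisfying (\ref{quad}) has $|D_w-1|\le\tau$.
\end{lemma}

\begin{remark}\label{cheap}
Theorem 3.1 of \cite{WZZ} contains the error of the distributional approximation and the error of a variance estimator. Neither appears in (\ref{aggrate}). The net can be avoided at some loss: if $\alpha+b/s+\log(2p)/m\to0$, the vector of coordinate estimates $\hat Y(e_l)$ satisfies (\ref{aggrate}) with $\alpha\sqrt p$ in place of $\alpha$. This follows by squaring (\ref{eps}) and (\ref{fine}) and summing over the coordinates.
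\end{remark}

\section{Differentially private robust distributed Newton estimator}
Subsection \ref{sec:alg} builds the estimator and states its accuracy. Privacy is treated in Subsection \ref{sec:priv} and optimality in Subsection \ref{sec:low}.

\subsection{Newton algorithm}\label{sec:alg}
Fix $\tau\in(0,1/2)$ and a sufficiently large constant $C_0=C_0(\Lambda,\kappa)$. Put
\[
\ell=\lceil C_0\log n\rceil,\qquad G=\sqrt p\,\ell,\qquad\rho=n^{-\kappa/4},\qquad r=\lceil8/\kappa^2\rceil .
\]
Assumption \ref{a6} then gives $\sqrt{p/n}\le\sqrt p\,\sigma\le\rho^4$ and $mp\rho^r\to0$.

For $T\ge2$, each machine reserves $n_T=\lceil(1-\tau)n\rceil$ records for the gradient in the last round. It divides the rest into $2T-2$ equal blocks: one of size $n_1$ for round 1, a gradient block of size $n_t$ for each round $1<t<T$, and a Hessian block for each round $t\ge2$. Every Hessian block is cut into $\ell$ batches of size $n'\asymp n/\ell$. Leftover records are discarded. For $T=1$ we take $n_1=n$.

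\subsubsection{The construction of an initial estimator}
Noise added before a nonlinear step creates bias. We therefore compute a noiseless estimator that is stable on every data set and perturb it once. The ingredients are the Lipschitz extension used in \cite{BST} and the stability of stochastic gradient descent \cite{HRS,FKT}. For $\theta\in\mathbb R^p$, define
\[
\tilde f(x,\theta)=\min_{\theta'\in\Theta}\{f(x,\theta')+G\|\theta-\theta'\|\},\qquad
g(x,\theta)=\nabla_\theta\,\E_Z\tilde f(x,\theta+hZ),\qquad h=\frac{\ell G}{n_1}.
\]
From a fixed $\vartheta_0\in\Theta$, each machine makes one pass through its first block:
\begin{equation}\label{sgd}
\vartheta_i=\operatorname{Proj}_\Theta\{\vartheta_{i-1}-\eta_ig(X_i,\vartheta_{i-1})\},\qquad
\frac1{\eta_i}=\frac{n_1}\ell+\frac{(i-n_1/2)_+}{16\Lambda^5}.
\end{equation}
It sends $Y^{(1)}=\vartheta_{n_1}+s_1Z$, where $s_1=2\ell G/(n_1\mu)+n^{-1/2}$. The DQQ estimator of these messages is $\hat\theta_1$.

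\begin{lemma}\label{first}
Under Assumptions \ref{a1}--\ref{a6} and for large $n$, $Y^{(1)}$ has scale $\sigma_1$ and remainder $Cp/n$.
\end{lemma}

\begin{theorem}\label{init}
Under Assumptions \ref{a1}--\ref{a6}, $\|\hat\theta_1-\theta^*\|=O_p(\cR_1)$.
\end{theorem}

\subsubsection{Newton estimator}
The inverse of a local Hessian is a biased estimator of $H(\theta)^{-1}$; see \cite{DM}. We use instead a private version of the stochastic Neumann series of \cite{ABH}. In round $t\ge2$, a machine receives $\theta=\hat\theta_{t-1}$. With its gradient block $S$ and Hessian batches $S_1,\dots,S_\ell$ for that round, it sets $d_0=0$ and computes
\begin{align}
u&=\frac1{n_t}\sum_{i\in S}\clip_G\{\nabla f(X_i,\theta)\}+s_tZ_0,\label{grad}\\
d_k&=d_{k-1}+\frac1\Lambda\Big[u-\frac1{n'}\sum_{i\in S_k}\clip_{G\rho}\{\nabla^2f(X_i,\theta)d_{k-1}\}-s'Z_k\Big],\qquad1\le k\le\ell,\label{neu}
\end{align}
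where $s_t=2G/(n_t\mu)+\tau/\sqrt n$ and $s'=2G\rho/(n'\mu)$. The only vector it sends is $Y^{(t)}=\theta-d_\ell$.

\begin{lemma}\label{step}
Suppose Assumptions \ref{a1}--\ref{a6} hold, $n$ is large, and $\theta$ is fixed with $\|\theta-\theta^*\|\le\rho^2$. Then $Y^{(t)}$ has scale $\sigma$ and remainder $\Lambda^2\|\theta-\theta^*\|^2+\sigma/m$, with
\begin{equation}\label{sv}
s_v^2=v^\top H_*^{-1}(\Sigma/n_t+s_t^2I_p)H_*^{-1}v .
\end{equation}
\end{lemma}

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item (\textbf{Initial estimator}) Each machine sends $Y^{(1)}$, and the central processor obtains $\hat\theta_1$ from (\ref{dqq}).
\item (\textbf{Newton estimator}) For $t=2,\dots,T$, the central processor broadcasts $\hat\theta_{t-1}$, each machine sends $Y^{(t)}$, and (\ref{dqq}) gives $\hat\theta_t$.
\item The output is $\hat\theta_T$. For any direction $v$, formula (\ref{dir}) applied to the last messages gives an estimator $\hat\theta_T(v)$ of $\ip v{\theta^*}$ and a scale estimator $\hat s_v$.
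\end{enumerate}

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a6} hold and $T\ge2$ is fixed. Then
\[
\|\hat\theta_T-\theta^*\|=O_p\left\{\Big(\alpha+\sqrt{\frac pm}\Big)\Big(\frac1{\sqrt n}+\frac{\sqrt p\log n}{n\mu}\Big)+\Big(\frac pn\Big)^{2^{T-1}}\right\}.
\]
If moreover $m\to\infty$, $\alpha\sqrt m\to0$ and $\sqrt m\,\cR_{T-1}^2=o(\sigma)$, then for any deterministic unit vectors $v=v_n$,
\[
\sqrt m\,\{\hat\theta_T(v)-\ip v{\theta^*}\}/s_v\stackrel d\to\mathbf N(0,D_w).
\]
Here $s_v$ is given by (\ref{sv}) with $t=T$, and it may be replaced by $\hat s_v$.
\end{theorem}

\begin{remark}
Let $\mu$ be fixed, so that $\sigma\asymp\sigma_1\asymp n^{-1/2}$. Given $\alpha\sqrt m\to0$, the condition on $\cR_{T-1}$ reduces to $p^2=o(mn)$ and $mp^{2^T}=o(n^{2^T-1})$. For $T=3$ the latter is $mp^8=o(n^7)$, which is weaker than (\ref{oldclt}). Also
\[
ns_v^2=(1-\tau)^{-1}v^\top H_*^{-1}\Sigma H_*^{-1}v+\tau^2\|H_*^{-1}v\|^2+o(1).
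\]
By Lemma \ref{eff}, the limiting variance can be brought arbitrarily close to the sandwich variance of the pooled non-private M-estimator. Note that the normal limit concerns $\hat\theta_T(v)$ rather than $\ip v{\hat\theta_T}$. Computing it uses no further messages or privacy budget.
\end{remark}

\subsection{Guarantee of differential privacy protection}\label{sec:priv}
\begin{theorem}\label{priv}
Let $\Theta$ be compact and convex, and let Assumption \ref{a2} hold. The $T$ messages of each honest machine in Algorithm 1 are jointly $\mu$-GDP, however the broadcast points in $\Theta$ are chosen from the earlier messages. In particular, Algorithm 1 is $\mu$-private.
\end{theorem}

\subsection{Lower bounds for arbitrary protocols}\label{sec:low}
In this subsection $T\ge1$ is fixed, $\Lambda$ exceeds an absolute constant, Assumption \ref{a6} holds and $n$ is large. For a given loss, call a distribution \emph{admissible} if Assumptions \ref{a1}--\ref{a5} hold. Messages may have any length.

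\begin{theorem}\label{low1}
Let $f(x,\theta)=\|\theta-x\|^2/2$ and $\Theta=B(0,1)$. For every $\mu$-private protocol with $T$ rounds there are an admissible distribution and an attack such that
\[
\PP\big\{\|\hat\theta-\theta^*\|\ge c\,\sigma(\alpha+\sqrt{p/m})\big\}\ge1/100 .
\]
\end{theorem}

\begin{theorem}\label{low2}
There is $C_1=C_1(T,\kappa)$ such that, whenever $p\ge C_1\log n$, some loss on $\Theta=B(0,2)$ has the following property. For every $\mu$-private protocol with $T$ rounds there is an admissible distribution under which, with no attack,
\[
\PP\big\{\|\hat\theta-\theta^*\|\ge c\,(p/n)^{2^{T-1}}\big\}\ge1-2e^{-p/50}.
\]
This remains true if the central processor has $n$ observations of its own and publishes them before the first round.
\end{theorem}

\begin{coro}\label{minimax}
For fixed $T\ge2$ and $p\ge C_1\log n$, the minimax rate in probability of $\mu$-private protocols with $T$ rounds, over all losses and distributions satisfying Assumptions \ref{a1}--\ref{a5}, is $\cR_T$. The same holds for $T=1$ if $\mu\ge\sqrt{p/n}\,\log^2n$.
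\end{coro}

\begin{remark}
The rate (\ref{old}) is printed in \cite{WZZ} without an upper limit on $m$, although the discussion before it assumes $m\log n=o(n)$. Under our assumptions some limit is unavoidable. By Theorem \ref{low2}, five private rounds cannot give the error $\sqrt{p/(mn)}$ when $m\gg(n/p)^{31}$ and $p\ge C_1\log n$.
\end{remark}

\section{Discussions}\label{sec:disc}
One vector per round is enough to match every private protocol with the same number of rounds, and each further round squares the last term of (\ref{rate}). The results are theoretical and we report no experiments. The estimator (\ref{dqq}) inspects exponentially many directions, and (\ref{sgd}) involves a Gaussian integral. Remark \ref{cheap} removes the first cost but restores the factor $\sqrt p$ in the Byzantine term.

Three statistical questions remain. For $T=1$ and very small $\mu$, our bounds differ by at most a factor $\log n$. We have not shown that the last term of (\ref{rate}) is necessary when $p<C_1\log n$. Finally, the attack in Theorem \ref{low1} chooses machines after reading their messages. If the Byzantine set is fixed in advance, we do not know whether the product $\alpha\sqrt p\log n/(n\mu)$ is necessary. That product is dominated by $\alpha/\sqrt n$ when $\mu$ is fixed.

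\section{Assumptions}\label{sec:ass}
The constants $\Lambda\ge1$ and $\kappa\in(0,1/4]$ are fixed and known. Write $\cN=B(\theta^*,1/\Lambda)$.

\begin{assumption}[Parameter space]\label{a1}
$\Theta$ is compact and convex, has diameter at most $\Lambda$, and contains $\cN$.
\end{assumption}
\begin{assumption}[Convexity]\label{a2}
For every $x$, $f(x,\cdot)$ is convex and twice continuously differentiable on $\Theta$.
\end{assumption}
\begin{assumption}[Population Hessian]\label{a3}
For $\theta,\theta'\in\cN$, we have $\Lambda^{-1}I_p\preceq H(\theta)\preceq\Lambda I_p$ and $\|H(\theta)-H(\theta')\|\le\Lambda\|\theta-\theta'\|$.
\end{assumption}
\begin{assumption}[Gradient]\label{a4}
$\nabla f(X,\theta^*)$ has mean zero, $\|\Sigma\|\le\Lambda$, and each coordinate has $\psi_1$-norm at most $\Lambda$.
\end{assumption}
\begin{assumption}[Sample Hessian]\label{a5}
For $\theta\in\cN$ and unit $a$, $\|a^\top\nabla^2f(X,\theta)a\|_{\psi_1}\le\Lambda$.
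\end{assumption}
\begin{assumption}[Growth]\label{a6}
$\sqrt p\,\sigma\le n^{-\kappa}$, $\max\{m,\mu\}\le n^{1/\kappa}$ and $\alpha\le1/2-\kappa$.
\end{assumption}

\begin{remark}
Apart from continuity of the second derivatives, Assumptions \ref{a1}--\ref{a5} follow from Assumptions 7.1--7.3, 7.5, 7.6, 7.8 and 7.14 of \cite{WZZ}, where 7.8 is read at every point of the ball over which it is quantified. The covariance bound 7.6 is listed there for the initial estimator, though not in the statement of Theorem 4.3. We do not use their Assumptions 7.4 and 7.9--7.13. For fixed $\mu$, their conditions for asymptotic normality imply Assumption \ref{a6} with $\kappa=1/5$ for large $n$.
\end{remark}

\appendix
\section*{Supplementary Materials}

\section{Proofs for Section 3}
\begin{lemma}\label{cf}
Let $V$ be regular and $\rho$ small. There is a polynomial $P$ of degree at most $3r-2$, with coefficients $O(\rho)$, such that $\Phi_P=\Phi+\varphi P$ satisfies
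\begin{equation}\label{edge}
\sup_x|\PP(V\le x)-\Phi_P(x)|\le C\rho^r .
\end{equation}
For each fixed $z$, the equation $\Phi_P(x)=\Phi(z)$ has a root $x(z)=z+O(\rho)$, and $|\sum_kw_kx(z_k)|\le C\rho^r$.
\end{lemma}

\begin{proof}
For complex $\zeta$ with $\rho|\zeta|\le1/2$, Taylor expansion gives
\[
\big|\log\E(e^{\zeta U_i}\mid\cF)-\tfrac12\zeta^2\E(U_i^2\mid\cF)\big|\le C\rho|\zeta|^3\E(U_i^2\mid\cF).
\]
Hence $e^{-\zeta^2/2}\E(e^{\zeta V}\mid\cF)$ is the exponential of a quantity bounded by $C\rho(|\zeta|+|\zeta|^3)$. The entire function $e^{-\zeta^2/2}\E e^{\zeta V}=1+\sum_{k\ge1}a_k\zeta^k$ is therefore $1+O(\rho)$ on $|\zeta|\le1$ and bounded on $|\zeta|\le\rho^{-1/3}$. Cauchy's estimates give $|a_k|\le C\min\{\rho,\rho^{k/3}\}$. Also $|a_1|=|\E\xi|\le\rho^r$.

Compare $\E e^{itV}$ with $e^{-t^2/2}\{1+\sum_{1\le k<3r}a_k(it)^k\}$. For $|t|\le\rho^{-1/3}/2$ they differ by at most $C\rho^r|t|^{3r}e^{-t^2/2}$. For larger $|t|$ both are at most $Ce^{-ct^2}$ in modulus, the first because of $W$. The integral of their absolute difference against $dt/|t|$ is thus $O(\rho^r)$. Fourier inversion, after dropping the term $a_1$, gives (\ref{edge}) with $P=-\sum_{k=2}^{3r-1}a_k\mathrm{He}_{k-1}$, where $\mathrm{He}_k$ are the Hermite polynomials. In particular $\int P\varphi=0$.

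With $y=\Phi(x)$, consider the equation $y=\Phi(z)-\lambda(\varphi P)(\Phi^{-1}(y))$. On a fixed complex disc around $\Phi(z)$, the function $(\varphi P)\circ\Phi^{-1}$ is analytic and $O(\rho)$. By Lagrange's inversion theorem, for $|\lambda|\le c/\rho$ there is a unique root $y$ in the disc. It is real for real $\lambda$, and
\[
\Phi^{-1}(y)=z+\sum_{k\ge1}\lambda^k\pi_k(z),\qquad
\pi_k=\frac{(-1)^k}{k!}\mathcal D^{k-1}(\varphi^{k-1}P^k),\qquad \mathcal D=\frac1\varphi\frac d{dx}.
\]
The left side is bounded, so $|\pi_k(z)|\le(C\rho)^k$. Taking $\lambda=1$ gives $x(z)=z+\sum_{k<r}\pi_k(z)+O(\rho^r)$.

For a polynomial $Q$ we have $\mathcal D(\varphi^jQ)=\varphi^{j-1}(Q'-jxQ)$. Thus $\pi_k$ is a polynomial, of degree at most $3r^2$ when $k<r$. For $k\ge2$, $\pi_k\varphi$ is the derivative of $\varphi$ times a polynomial, so $\int\pi_k\varphi=0$. The same holds for $\pi_1=-P$. The last claim now follows from (\ref{quad}).
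\end{proof}

\begin{proof}[Proof of Theorem \ref{agg}]
Since $\sum_kw_k=1$, we may translate so that $\theta^*=0$. Let $F_v$ be the distribution function of $\ip vY/s_v$. Let $F_{v,m}$ and $\hat F_v$ be its empirical versions before and after the attack, and let $P_v$ be the polynomial of Lemma \ref{cf} for $V_v$.

\emph{Step 1: a fine bound.} The variable $V_v$ has a bounded density given $\Delta$, because of its normal part. Therefore
\begin{equation}\label{eps}
\epsilon_v:=\|\hat F_v-\Phi_{P_v}\|_\infty\le\alpha+\|F_{v,m}-F_v\|_\infty+C\,\E|\ip v\Delta|/s+C\rho^r .
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality states that $\PP(\|F_{v,m}-F_v\|_\infty>t)\le2e^{-2mt^2}$. A union bound gives $\epsilon:=\max_{v\in\mathcal V}\epsilon_v=O_p(\alpha+\sqrt{p/m}+b/s)$.

On any fixed bounded interval, $\Phi_{P_v}'=\varphi+O(\rho)\ge c$. Hence there is a constant $\epsilon_0>0$ such that $\epsilon_v\le\epsilon_0$ implies $|\hat Q_v(\Phi(z))/s_v-x(z)|\le C\epsilon_v$ at each of the finitely many levels $\Phi(z)$ in (\ref{dir}). By Lemma \ref{cf}, the middle entry of the median in (\ref{dir}) is then at most $Cs(\epsilon_v+\rho^r)$ in absolute value. For small $\epsilon_0$ it lies between the two outer entries. Thus
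\begin{equation}\label{fine}
\epsilon_v\le\epsilon_0\quad\Longrightarrow\quad \hat Y(v)=\sum_kw_k\hat Q_v(\Phi(z_k))\ \text{ and }\ |\hat Y(v)|\le Cs(\epsilon_v+\rho^r).
\end{equation}

\emph{Step 2: a crude bound.} Put $Y'=\sum_ls_{e_l}V_{e_l}e_l$. Then $\E\|Y'\|^2\le Cps^2$ and $\PP(Y\ne\Delta+Y')\le p\rho^r$. For $t>0$ and unit $v$, we also have $\E\min\{|\ip v{Y'}|,t\}\le Cs+t(p+1)\rho^r$. The map $x\mapsto\min\{|x|,t\}$ is $1$-Lipschitz, so symmetrization and the contraction inequality give
\[
\E\max_{v\in\mathcal V}\frac1m\sum_j\min\{|\ip v{Y_j}|,t\}\le b+Cs+Cs\sqrt{p/m}+3tp\rho^r .
\]
If the maximum is below $\kappa t/2$, fewer than $(\kappa/2+\alpha)m\le(1-\kappa)m/2$ received projections lie outside $[-t,t]$, for each $v\in\mathcal V$. Both outer quantiles, and hence $\hat Y(v)$, then lie in $[-t,t]$. By Markov's inequality, $\max_v|\hat Y(v)|=O_p(s+s\sqrt{p/m}+b)$.

Use Step 1 when $\epsilon\le\epsilon_0$. Otherwise use Step 2 and $s\le s\epsilon/\epsilon_0$. This gives $\max_v|\hat Y(v)|=O_p(s\alpha+s\sqrt{p/m}+b)$. Finally $\|\hat Y\|\le2\max_v|\ip v{\hat Y}|\le4\max_v|\hat Y(v)|$, which proves (\ref{aggrate}).

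\emph{Step 3: normality.} For the given $v$ we now have $\epsilon_v\to0$ in probability. So (\ref{fine}) applies and $\hat s_v/s_v\to1$. Fix reals $y_k$ and put $x_k=x(z_k)+y_k/\sqrt m$. The event $\hat Q_v(\Phi(z_k))/s_v\le x_k$ is the event $\hat F_v(x_k)\ge\Phi(z_k)$, and
\[
\sqrt m\{\hat F_v(x_k)-\Phi(z_k)\}=\sqrt m\,(F_{v,m}-F_v)(x_k)+\varphi(z_k)y_k+o(1).
\]
By Lindeberg's theorem, the first terms on the right are jointly asymptotically normal, with the covariance of $(\II(N\le z_k))_k$. Thus $\sqrt m\{\hat Q_v(\Phi(z_k))/s_v-x(z_k)\}$ has a joint centered normal limit with the covariance of $(\II(N\le z_k)/\varphi(z_k))_k$. Take the weighted sum and use $\sqrt m\rho^r\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{eff}]
For a large integer $J$, take the nodes $k/J$, $|k|\le J^2$, with weights $\varphi(k/J)/J$. The variable defining $D_w$ is within $1/J$ of $J-\med\{-J,N,J\}$, so $D_w\to1$ as $J\to\infty$. The errors in (\ref{quad}) are errors of Riemann sums and tend to zero. Remove them by changing the weights at the nodes $0,1,\dots,3r^2$. The changes solve a fixed Vandermonde system, so they tend to zero and leave the limit of $D_w$ unchanged.
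\end{proof}

\section{Proofs for Subsections \ref{sec:alg} and \ref{sec:priv}}
Call a quantity \emph{negligible} if, for any prescribed $A$, it is $O(n^{-A})$ once $C_0$ is large in terms of $A$ and $\Lambda$. Polynomial factors in $n$ and square roots preserve this property.

By convexity, $2|a^\top\nabla^2f\,a'|\le a^\top\nabla^2f\,a+a'^\top\nabla^2f\,a'$. So for $\theta\in\cN$ and unit $a,a'$, Assumption \ref{a5} and integration along a segment give
\begin{equation}\label{mom}
\|a^\top\nabla^2f(X,\theta)a'\|_{\psi_1}\le\Lambda,\qquad
\|\ip a{\nabla f(X,\theta)-\nabla f(X,\theta^*)}\|_{\psi_1}\le\Lambda\|\theta-\theta^*\| .
\end{equation}
The coordinates of $\nabla f(X,\theta)$ and of $\nabla^2f(X,\theta)a$ thus have $\psi_1$-norm at most $2\Lambda$. Each of these vectors has norm above $G$ with probability at most $2pe^{-\ell/(2\Lambda)}$, which is negligible. By the Cauchy--Schwarz inequality, the contribution of that event to its second moment is negligible too.

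\begin{proof}[Proof of Lemma \ref{first}]
\emph{Step 1: the smoothed gradient.} The function $\tilde f(x,\cdot)$ is convex and $G$-Lipschitz. Hence $\|g\|\le G$, and $\bar g(\theta)=\E g(X,\theta)$ is monotone. If $\theta$ is interior to $\Theta$ and $\|\nabla f(x,\theta)\|\le G$, then $\tilde f(x,\cdot)$ lies between $f(x,\cdot)$ and its tangent plane at $\theta$, so $\nabla\tilde f(x,\theta)=\nabla f(x,\theta)$.

Let $\cN'=B(\theta^*,1/(2\Lambda))$, and note that $h\le n^{-1/2}$ for large $n$. For $\theta\in\cN'$, the vector $g(X,\theta)$ therefore equals
\[
\E_Z\big[\nabla f(X,\theta+hZ)\,\II\{h\|Z\|<1/(2\Lambda)\}\big]
\]
up to an error with negligible second moment. Expand $\nabla F(\theta+hZ)$ to first order; the linear term vanishes by symmetry. Together with (\ref{mom}), this gives for $\theta\in\cN'$
\begin{equation}\label{sm}
\|\bar g(\theta)-\nabla F(\theta)\|\le Cp/n,\qquad
\E\|g(X,\theta)-\nabla f(X,\theta^*)\|^2\le Cp\,(\|\theta-\theta^*\|^2+p/n).
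\end{equation}
In particular $\ip{\bar g(\theta)}{\theta-\theta^*}\ge\|\theta-\theta^*\|^2/(2\Lambda)-C(p/n)^2$ on $\cN'$. The right side is positive on the boundary of $\cN'$. By monotonicity, the left side does not decrease along rays beyond that boundary. Since $\Theta$ has diameter at most $\Lambda$, with $c_1=1/(4\Lambda^5)$ we obtain
\begin{equation}\label{growth}
2\ip{\bar g(\theta)}{\theta-\theta^*}\ge c_1\|\theta-\theta^*\|^2-C(p/n)^2,\qquad\theta\in\Theta .
\end{equation}

\emph{Step 2: size of the iterates.} We have $0\le1/\eta_i-1/\eta_{i-1}\le c_1/4$. For $k=0,1,2$ this implies $(1-c_1\eta_i)\eta_{i-1}^k\le(1-c_1\eta_i/2)\eta_i^k$. Induction on $j$ then gives
\begin{equation}\label{sum}
\sum_{i\le j}\eta_i^{k+1}\prod_{i<l\le j}(1-c_1\eta_l)\le\frac2{c_1}\eta_j^k,\qquad k=0,1,2 .
\end{equation}
Put $\delta_i=\vartheta_i-\theta^*$ and $g_i=g(X_i,\vartheta_{i-1})$. Projection is nonexpansive, so (\ref{growth}) yields
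\begin{equation}\label{rec}
\|\delta_i\|^2\le(1-c_1\eta_i)\|\delta_{i-1}\|^2+C\eta_i(p/n)^2+\eta_i^2\|g_i\|^2-2\eta_i\ip{g_i-\bar g(\vartheta_{i-1})}{\delta_{i-1}} .
\end{equation}
Unroll (\ref{rec}) up to a time $i\ge n_1/8$. The first three terms contribute at most $\Lambda^2e^{-c_1\ell/8}+C(p/n)^2+C\eta_1G^2=o(1)$. The last terms form a weighted sum of bounded martingale differences. By (\ref{sum}), their squared bounds add up to at most $C\eta_1G^2\le C\ell^3\rho^8$. Azuma's inequality shows that $\PP(\vartheta_i\notin\cN')$ is negligible.

By (\ref{sm}), it follows that $\E\|g_{i+1}\|^2\le Cp$ for $i\ge n_1/8$. Take expectations in (\ref{rec}), restart at time $\lceil n_1/8\rceil$, and use (\ref{sum}) and $\eta_i\ge c/n$. This gives
\begin{equation}\label{l2}
\E\|\delta_i\|^2\le Cp\eta_i,\qquad i\ge i_0:=\lceil n_1/4\rceil .
\end{equation}

\emph{Step 3: linearization.} Let $\gamma_i$ be $\clip_G\{\nabla f(X_i,\theta^*)\}$ minus its mean, and put $\gamma_i'=g_i-\bar g(\vartheta_{i-1})-\gamma_i$. For $i>i_0$, define $\gamma_i''$ by
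\[
\delta_i=(I-\eta_iH_*)\delta_{i-1}-\eta_i(\gamma_i+\gamma_i'+\gamma_i'').
\]
When $\vartheta_{i-1}\in\cN'$, the projection is inactive and $\gamma_i''=\bar g(\vartheta_{i-1})-H_*\delta_{i-1}$. In all cases $\|\gamma_i'\|+\|\gamma_i''\|\le CG$. By (\ref{sm}), (\ref{l2}) and Assumption \ref{a3}, we have $\E\|\gamma_i''\|\le Cp\eta_i$, and the $\gamma_i'$ are martingale differences with $\E\|\gamma_i'\|^2\le Cp^2\eta_i$.

Let $B_i=\prod_{i<l\le n_1}(I-\eta_lH_*)$, so that $\|B_i\|\le\prod_{i<l\le n_1}(1-c_1\eta_l)$ and $\|B_{i_0}\|$ is negligible. Then
\[
Y^{(1)}-\theta^*=\Delta-\sum_{i>i_0}\eta_iB_i\gamma_i+s_1Z,\qquad
\Delta=B_{i_0}\delta_{i_0}-\sum_{i>i_0}\eta_iB_i(\gamma_i'+\gamma_i'').
\]
By (\ref{sum}) and $\eta_{n_1}\le C/n$,
\[
\E\|\Delta\|\le\Lambda\|B_{i_0}\|+Cp\Big(\sum_i\eta_i^3\|B_i\|\Big)^{1/2}+Cp\sum_i\eta_i^2\|B_i\|\le Cp/n .
\]
For unit $v$, the variables $\eta_iv^\top B_i\gamma_i$ are independent and centered. They are bounded by $2\eta_1G\le C\ell^2\rho^4/\sqrt n$, and their total variance is at most $C/n$. Let $s_v^2$ be this variance plus $s_1^2$, so that $s_v\asymp s_1\asymp\sigma_1$. Since $Z$ is independent of the data, Definition \ref{reg} holds with $\xi=0$ and trivial $\cF$.
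\end{proof}

Theorem \ref{init} follows from Lemma \ref{first} and Theorem \ref{agg}.

\begin{proof}[Proof of Lemma \ref{step}]
Write $H=H(\theta)$, and let $\hat H_k$ be the average sample Hessian on $S_k$. Put $M_k=I-\hat H_k/\Lambda$ and $M=I-H/\Lambda$, so that $\|M\|\le1-\Lambda^{-2}$. The vector $\bar u=\E u$ differs negligibly from $\nabla F(\theta)$, so $\|\bar u\|\le C\rho^2$. Also $s_t\asymp s_v\asymp\sigma$ and $s'\le C\ell\rho\sigma$.

Without its clipping, (\ref{neu}) would produce $d_k^\circ=A_ku-N_k$, where $A_0=0$, $N_0=0$ and
\[
A_k=M_kA_{k-1}+I/\Lambda,\qquad N_k=M_kN_{k-1}+s'Z_k/\Lambda .
\]
The batches are independent. Hence $\bar A:=\E A_\ell=(I-M^\ell)H^{-1}$, which differs negligibly from $H^{-1}$, and
\begin{equation}\label{tel}
A_\ell-\bar A=-\Lambda^{-1}\sum_{k=1}^\ell M^{\ell-k}(\hat H_k-H)A_{k-1}.
\end{equation}

\emph{Step 1: a good event.} Fix a unit $v$, and let $\cF$ be generated by the Hessian batches. Let $\mathcal E\in\cF$ be the event that, for all $k\le\ell$,
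\[
\|\hat H_k-H\|\le\rho^2,\qquad
|v^\top M^{\ell-k}(\hat H_k-H)A_{k-1}\bar u|\le\sqrt{\ell/n'}\,\|M\|^{\ell-k}\|A_{k-1}\bar u\| .
\]
By Bernstein's inequality and a $1/4$-net, the first bound fails with probability at most $2\cdot9^pe^{-cn'\rho^4}$, where $n'\rho^4\ge cp\rho^{-4}/\ell$. For the second bound, condition on $A_{k-1}$ and use (\ref{mom}). It fails with probability at most $2e^{-c'\ell}$, where $c'$ depends only on $\Lambda$. So $\PP(\mathcal E^c)$ is negligible. On $\mathcal E$ we have $\|M_k\|\le1-\Lambda^{-2}/2$ and $\|A_k\|\le C$, and (\ref{tel}) gives
\begin{equation}\label{good}
\|A_\ell-H_*^{-1}\|\le C\rho^2,\qquad|v^\top(A_\ell-\bar A)\bar u|\le C\ell\rho^2/\sqrt n .
\end{equation}

\emph{Step 2: the clipping in (\ref{neu}) is inactive.} Clipping a gradient does not increase the absolute value of any coordinate. By coordinatewise tail bounds, $\|u-\bar u\|\le C\sqrt{p\ell}\,\sigma$ and $\max_k\|Z_k\|\le\sqrt{p\ell}$ outside an event of negligible probability. On $\mathcal E$ these bounds imply $\|d_k^\circ\|\le C\rho^2\le\rho$ for all $k$. Since $d_{k-1}^\circ$ is independent of $S_k$, we also have $\|\nabla^2f(X_i,\theta)d_{k-1}^\circ\|\le G\|d_{k-1}^\circ\|$ for all $k$ and $i\in S_k$, except with negligible probability. By induction on $k$, $\PP(d_\ell\ne d_\ell^\circ)$ is negligible.

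\emph{Step 3: the decomposition.} Put $\Delta=\theta-\theta^*-\bar A\bar u$. Then
\begin{equation}\label{dec}
\theta-d_\ell^\circ-\theta^*=\Delta-(A_\ell-\bar A)\bar u-A_\ell(u-\bar u)+N_\ell .
\end{equation}
The vector $\Delta$ is deterministic and differs negligibly from $H^{-1}\{H(\theta-\theta^*)-\nabla F(\theta)\}$, where $H(\theta-\theta^*)$ denotes a matrix product. By Assumption \ref{a3}, $\|\Delta\|\le\Lambda^2\|\theta-\theta^*\|^2+\sigma/m$.

Let $\xi^\circ=-v^\top(A_\ell-\bar A)\bar u/s_v$. On $\mathcal E$ define $\xi=\xi^\circ$ and
\[
U_i=-\frac{v^\top A_\ell[\clip_G\{\nabla f(X_i,\theta)\}-\bar u]}{n_ts_v}\quad(i\in S),\qquad
W=\frac{v^\top(N_\ell-s_tA_\ell Z_0)}{s_v}.
\]
Off $\mathcal E$ define $\xi=U_i=0$ and $W=v^\top Z_0$. By (\ref{dec}) and Step 2, it remains to show that $V_v=\xi+\sum_iU_i+W$ is regular.

For (i), (\ref{good}) gives $|\xi|\le C\ell\rho^2\le\rho$. For fixed $x$, (\ref{mom}) gives $\E\|M_kx\|^2\le(\|M\|^2+Cp/n')\|x\|^2\le\|x\|^2$, and hence $\E\|A_\ell\bar u\|^2\le\ell^2\|\bar u\|^2$. Thus $\xi^\circ$ is centered with a polynomially bounded second moment, and $\E\xi=-\E\{\xi^\circ\II(\mathcal E^c)\}$ is negligible.

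For (ii), conditional independence and normality hold by construction. On $\mathcal E$ we have $|U_i|\le CG/(n\sigma)\le C\ell\rho^4\le\rho$ and $\Var(W\mid\cF)\ge s_t^2\|A_\ell^\top v\|^2/s_v^2\ge c$.

For (iii), the covariance $\Sigma'$ of $\clip_G\{\nabla f(X,\theta)\}$ satisfies $\|\Sigma'-\Sigma\|\le C\rho^2$ by (\ref{mom}). On $\mathcal E$, (\ref{good}) then gives
\[
s_v^2\Var(V_v\mid\cF)=v^\top A_\ell(\Sigma'/n_t+s_t^2I)A_\ell^\top v+O(s'^2)=s_v^2\{1+O(\ell^2\rho^2)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\epsilon_*=\sigma(\alpha+\sqrt{p/m})\le2\rho^4$. Suppose that $\|\hat\theta_{t-1}-\theta^*\|=O_p(\cR_{t-1})$, which holds for $t=2$ by Theorem \ref{init}. Since $\cR_{t-1}\le C\ell\rho^4$, this error is at most $\rho^2$ with probability tending to one. Round $t$ uses fresh records and noise. Given the past, its messages before the attack are therefore independent and identically distributed, and Lemma \ref{step} applies. Theorem \ref{agg} yields
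\[
\|\hat\theta_t-\theta^*\|=O_p(\epsilon_*+\cR_{t-1}^2)=O_p\big(\epsilon_*+\ell^2\epsilon_*^2+(p/n)^{2^{t-1}}\big)=O_p(\cR_t).
\]
Under the additional conditions, there is a deterministic $b=o(\sigma/\sqrt m)$ that bounds the remainder in round $T$ with probability tending to one. The number $s_v$ in (\ref{sv}) does not depend on $\hat\theta_{T-1}$. The second part of Theorem \ref{agg}, applied conditionally on the past, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{priv}]
We have $g(x,\theta)=\E_Z\nabla\tilde f(x,\theta+hZ)$ and $\|\nabla\tilde f\|\le G$ almost everywhere. So
\[
\|g(x,\theta)-g(x,\theta')\|\le2G\,\TV\{\mathbf N(\theta,h^2I),\mathbf N(\theta',h^2I)\}\le(G/h)\|\theta-\theta'\| .
\]
A gradient step of size at most $2h/G$ on a convex function with $(G/h)$-Lipschitz gradient is nonexpansive. As $\eta_i\le h/G$, every step of (\ref{sgd}) is nonexpansive. Replacing record $i$ changes $\vartheta_i$, and hence $\vartheta_{n_1}$, by at most $2\ell G/n_1$. Given $\theta$ and $d_{k-1}$, the averages in (\ref{grad}) and (\ref{neu}) have sensitivities at most $2G/n_t$ and $2G\rho/n'$. By Lemma \ref{gdp}, each of these noisy statistics is $\mu$-GDP given the earlier ones.

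A replaced record is read by at most one such statistic. Everything before that statistic has the same law for both data sets. Everything after it is obtained by the same Markov kernel. The whole sequence is therefore $\mu$-GDP.
\end{proof}

\section{Proofs for Subsection \ref{sec:low}}
We use the standard \emph{rectangle property} of protocols. Given the public randomness and all the data, the likelihood of a transcript is a product with one factor per machine. Suppose that the data sets of different machines are independent. Then their data and private coins remain independent given the first $t-1$ rounds. The messages of round $t$ are also conditionally independent, and the conditional law of message $j$ depends only on the history and on the prior law of the data of machine $j$.

\begin{proof}[Proof of Theorem \ref{low1}]
For $\beta\in[-1/2,1/2]^p$, let $P_\beta$ be the law of $X=L\iota V$. Here $\iota$ is Bernoulli$(q)$, and $V$ is an independent vector of independent signs with mean $\beta$. Then $\theta^*=Lq\beta$. We use two settings:
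\[
\text{(a) } q=L=1,\ J=\sqrt{2np};\qquad
\text{(b) } q=n^{-\kappa/2},\ L=\log(1/q),\ J=\sqrt6\,nq\mu .
\]
Choose (a) if the first term of $\sigma$ is the larger one, and (b) otherwise. In case (b), Assumption \ref{a6} forces $\mu\le1$ for large $n$. In both cases
\begin{equation}\label{J}
Lq\sqrt p/J\ge c\sigma,\qquad p/J\to0 .
\end{equation}
We shall take $\beta\in[-a,a]^p$ with $a\le\sqrt p/J$, so that $\|\beta\|\to0$. Then $\E XX^\top\preceq2L^2qI\preceq2I$ and $\E e^{|X_l|}\le e$ for each coordinate. Hence $P_\beta$ is admissible.

\emph{Step 1: information from one machine.} This step follows the score argument of \cite{CWZ,CCV}. Let machine $j$ have data from $P_\beta^n$, and let the other machines have any independent data sets. Let $S_j$ be the score of the data of machine $j$, and $\Pi$ the transcript. We claim that
\begin{equation}\label{fish}
\E\|\E(S_j\mid\Pi)\|^2\le J^2 .
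\end{equation}
We have $S_j=\sum_{i:\iota_i=1}\psi(V_i)$, where $\psi(V)$ has coordinates $(V_l-\beta_l)/(1-\beta_l^2)$ and covariance at most $\frac43I$. This proves (\ref{fish}) in case (a).

In case (b), condition on $\iota_1,\dots,\iota_n$, and let $\hat S(\Pi)$ be the conditional mean of $S_j$ given $\Pi$. Let $\Pi'$ be the transcript obtained after resampling $V_i$. It has the same law as $\Pi$ and is independent of $V_i$. So $\ip{\hat S(\Pi')}{\psi(V_i)}$ is centered, with second moment at most $\frac43\E\|\hat S\|^2$. By Lemma \ref{gdp} and convexity, the $\chi^2$-divergence of $(V_i,\Pi)$ from $(V_i,\Pi')$ is at most $e^{\mu^2}-1\le2\mu^2$. The Cauchy--Schwarz inequality gives
\[
\E\|\hat S\|^2=\sum_{i:\iota_i=1}\E\ip{\hat S(\Pi)}{\psi(V_i)}\le\Big(\sum_i\iota_i\Big)\Big(\tfrac83\mu^2\,\E\|\hat S\|^2\Big)^{1/2}.
\]
Solve for $\E\|\hat S\|^2$ and remove the conditioning, using $\E(\sum_i\iota_i)^2\le2(nq)^2$. Jensen's inequality gives (\ref{fish}).

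\emph{Step 2: the term $\sqrt{p/m}$.} When all data come from $P_\beta$, the score of $\Pi$ is $\sum_j\E(S_j\mid\Pi)$. Its terms are orthogonal by the rectangle property, so the Fisher information has trace at most $mJ^2$. Put $a=\sqrt{p/m}/J$, and give $\beta$ the prior density $\prod_la^{-1}\cos^2\{\pi\beta_l/(2a)\}$ on $[-a,a]^p$. Let $\hat\beta$ be the projection of $\hat\theta/(Lq)$ on this cube. The van Trees inequality \cite{GL} bounds the Bayes risk below by $p^2$ divided by the sum of the traces of the model and prior information. Here it gives
\[
\E\|\hat\beta-\beta\|^2\ge\frac{p^2}{mJ^2+\pi^2p/a^2}\ge\frac{pa^2}{11}.
\]
Since $\|\hat\beta-\beta\|^2\le4pa^2$, we get $\|\hat\beta-\beta\|\ge a\sqrt p/5$ with probability at least $1/100$. By (\ref{J}), on this event $\|\hat\theta-\theta^*\|\ge c\sigma\sqrt{p/m}$.

\emph{Step 3: the term $\alpha$.} Let $\alpha>0$ and $a=\alpha/(4TJ)$, and let $\beta$ be uniform on $[-a,a]^p$. Let $\bar Q$ be the law of the transcript when the machines draw their data sets independently from the mixture $\E_\beta P_\beta^n$. Let $Q_{j,\beta}$ be its law when machine $j$ alone uses $P_\beta^n$ instead.

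The Poincar\'e inequality on the cube is $\Var\phi\le(2a/\pi)^2\E\|\nabla\phi\|^2$. Apply it to the square root of the density of $Q_{j,\beta}$ and integrate over transcripts. By (\ref{fish}), for an independent copy $\beta'$ of $\beta$,
\[
\E\int\big(\sqrt{dQ_{j,\beta}}-\sqrt{dQ_{j,\beta'}}\big)^2\le2a^2J^2/\pi^2 .
\]
As $\bar Q=\E_{\beta'}Q_{j,\beta'}$, it follows that $\E_\beta\TV(Q_{j,\beta},\bar Q)\le aJ/2$.

Now let all data come from $P_\beta$. Given a delivered history, let $K_{j,t}$ and $\bar K_{j,t}$ be the laws of message $j$ in round $t$ under $Q_{j,\beta}$ and $\bar Q$. Consider first an adversary with no budget. If it has never altered a message of machine $j$, the next message of that machine has law $K_{j,t}$. The adversary turns it into a draw from $\bar K_{j,t}$ by a maximal coupling. After the first alteration, it replaces all messages of that machine by fresh draws from $\bar K_{j,t}$. These operations are independent across machines. The delivered transcript then has law $\bar Q$, whatever $\beta$ is.

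The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. So machine $j$ is ever altered with probability at most
\[
\sum_{t\le T}\E_{\bar Q}\TV(K_{j,t},\bar K_{j,t})\le2T\,\TV(Q_{j,\beta},\bar Q).
\]
On average over $\beta$, at most $mTaJ=\alpha m/4$ machines are altered. An adversary that stops when it would exceed $\alpha m$ machines thus acts identically with probability at least $3/4$.

Under the unlimited attack, $\hat\beta$ is independent of $\beta$. A ball of radius $a\sqrt p/5$ covers at most a fraction $(\sqrt{2\pi e}/10)^p\le1/2$ of the cube. So under the limited attack, $\|\hat\beta-\beta\|\ge a\sqrt p/5$ with probability at least $1/4$. By (\ref{J}), on this event $\|\hat\theta-\theta^*\|\ge c\sigma\alpha$. The larger of the bounds in Steps 2 and 3 proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low2}]
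We hide a path in a tree of nested balls, so that a round can uncover only one step of the path. The argument draws on pointer chasing \cite{NW,JMR}, on the hide-and-seek problem of \cite{Sha}, and on the use of local bumps in \cite{SSG}.

\emph{Step 1: the tree.} Let $\Omega$ be a maximal $1$-separated subset of the unit sphere. A cap $\{x:\ip x\omega\ge1/2\}$ has normalized measure at most $e^{-p/8}$, so $|\Omega|\ge e^{p/8}$. Put $\chi(u)=(1-\|u\|^2)_+^4$, and define
\[
\phi_z(u)=\chi(u)\sin\ip zu,\qquad
\bar\phi_\omega(u)=\E\{\phi_Z(u)\sin\ip Z\omega\}=\chi(u)\,e^{-(1+\|u\|^2)/2}\sinh\ip\omega u .
\]
Both functions vanish outside the unit ball, and $\nabla\bar\phi_\omega(0)=e^{-1/2}\omega$. There is an absolute constant $C_2\ge1$ that bounds the first three derivatives of $\bar\phi_\omega$ in operator norm and satisfies, for unit $v$,
\begin{equation}\label{bump}
|\ip v{\nabla\phi_z}|\le C_2(1+|\ip zv|),\qquad|v^\top\nabla^2\phi_z\,v|\le C_2(1+\ip zv^2).
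\end{equation}
Let $\lambda=1/\{10C_2(T+1)\}$, and define
\[
R_0=1,\qquad q_0=\sqrt{\frac p{100(T+1)n}},\qquad R_{t+1}=q_{t+1}=\frac{\lambda e^{-1/2}}8\,q_tR_t .
\]
Then $q_t\le q_0\le1$, $q_t\le R_t$ and $R_{T+1}=c(p/n)^{2^{T-1}}$.

A node is a word $\nu\in\Omega^t$ of length $|\nu|=t\le T+1$. For the empty word put $F_\emptyset(\theta)=\|\theta\|^2$. Recursively, let $a_\nu$ be the minimizer of $F_\nu$ on $\mathbb R^p$, and for $|\nu|=t\le T$ put
\[
F_{\nu\omega}(\theta)=F_\nu(\theta)-\lambda q_tR_t^2\,\bar\phi_\omega\{(\theta-a_\nu)/R_t\}.
\]
Every $F_\nu$ satisfies $\|\nabla^2F_\nu-2I\|\le1/10$. Its third derivative is bounded by $\lambda C_2\sum_{t\le T}q_t/R_t\le1/10$. Since $\nabla F_{\nu\omega}(a_\nu)=-8R_{t+1}\omega$, the Hessian bound gives
\[
\|a_{\nu\omega}-a_\nu-4R_{t+1}\omega\|\le R_{t+1}/2 .
\]
The balls $B(a_{\nu\omega},R_{t+1})$, $\omega\in\Omega$, are therefore disjoint and lie in $B(a_\nu,R_t)$. By induction, all balls of the same depth are disjoint and lie in $B(0,1)$.

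\emph{Step 2: the loss and the distributions.} An observation $x$ consists of $z\in\mathbb R^p$ and a label $y_\nu\in\{-1,1\}$ for each node with $|\nu|\le T$. Define
\[
f(x,\theta)=\tfrac12\|\theta\|^2+\tfrac12\ip z\theta^2-\lambda\sum_{|\nu|\le T}y_\nu R_{|\nu|}^2\,\phi_z\{(\theta-a_\nu)/R_{|\nu|}\}.
\]
At most $T+1$ terms of the sum are active at any $\theta$. By (\ref{bump}), for unit $v$,
\[
0.9(1+\ip zv^2)\le v^\top\nabla^2f\,v\le1.1(1+\ip zv^2),\qquad
|\ip v{\nabla f}|\le\|\theta\|+|\ip z\theta\ip zv|+1+|\ip zv| .
\]
For a path $\bw=(\omega_0,\dots,\omega_T)\in\Omega^{T+1}$ and $0\le k\le T+1$, define the \emph{level-$k$} law $P_{\bw}^{(k)}$ as follows. The vector $z$ is standard normal, and the labels are independent given $z$. For $t<k$, the label at the node $(\omega_0,\dots,\omega_{t-1})$ has mean $q_t\sin\ip z{\omega_t}$. All other labels have mean zero. This law depends only on $\omega_0,\dots,\omega_{k-1}$.

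Under $P_{\bw}^{(T+1)}$ the population loss is $F_{\bw}$, so $\theta^*=a_{\bw}$. The bounds above show that this law is admissible. Let $L^{(k)}$ be the likelihood ratio of $n$ records of level $k$ to $n$ records of level $0$. Writing $\E_0$ for expectation at level $0$, we have
\begin{equation}\label{lr}
\E_0(L^{(k)})^2\le\prod_{t\le T}(1+q_t^2)^n\le e^{p/100}.
\end{equation}
From now on $\bw$ is uniform.

\emph{Step 3: one private channel.} Let $1\le t\le T$ and $k\ge t$, and fix $\omega_0,\dots,\omega_{t-2}$. Consider a mechanism with output $O$ that does not depend on $\omega_{t-1},\dots,\omega_T$, and whose output laws on adjacent inputs have Kullback--Leibler divergence at most $\mu^2/2$. Let $Q^{(k)}$ be the law of $O$ on $n$ records of level $k$. We claim that
\begin{equation}\label{one}
\E_{\omega_{t-1},\dots,\omega_T}\TV(Q^{(k)},Q^{(t)})\le\gamma:=\mu\sqrt{2n}\;e^{p/200-p/16}.
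\end{equation}
All mutual informations below are computed at level $0$. The records are independent, so
\[
I(X_1,\dots,X_n;O)\le\sum_iI\big(X_i;O\mid(X_l)_{l\ne i}\big)\le n\mu^2/2 .
\]
For $\omega\in\Omega$, let $V_\omega$ collect the labels, in all $n$ records, at nodes beginning with $(\omega_0,\dots,\omega_{t-2},\omega)$. Let $U$ be the rest of the data. At level $0$ the variables $U$ and $V_\omega$, $\omega\in\Omega$, are independent. Hence
\begin{equation}\label{mi}
\sum_\omega I(V_\omega;O,U)\le I\big((V_\omega)_\omega;O\mid U\big)\le n\mu^2/2 .
\end{equation}
The difference $L^{(k)}-L^{(t)}$ is a function of $(U,V_{\omega_{t-1}})$ with mean zero given $U$. Its $L^2$-norm is at most $e^{p/200}$ by (\ref{lr}). For an event $A$, put $\Psi=\II(O\in A)(L^{(k)}-L^{(t)})$. Under the joint law of $V_{\omega_{t-1}}$ and $(O,U)$, the mean of $\Psi$ is $Q^{(k)}(A)-Q^{(t)}(A)$. Under the product of their marginals it is zero. For any laws $P,P'$, the Cauchy--Schwarz inequality and the bound of the squared Hellinger distance by the Kullback--Leibler divergence give
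\[
|\E_P\Psi-\E_{P'}\Psi|\le\big(\|\Psi\|_{L^2(P)}+\|\Psi\|_{L^2(P')}\big)\sqrt{\mathrm{KL}(P\|P')} .
\]
Thus $\TV(Q^{(k)},Q^{(t)})\le2e^{p/200}I(V_{\omega_{t-1}};O,U)^{1/2}$. Averaging and using (\ref{mi}) proves (\ref{one}).

\emph{Step 4: induction over rounds.} For $\mathbf k=(k_1,\dots,k_m)$, let $\Pi_t(\mathbf k)$ be the law of the first $t$ rounds when machine $j$ has data of level $k_j$. Let $\Gamma_t$ be the maximum of $\E_{\bw}\TV\{\Pi_t(\mathbf k),\Pi_t(\mathbf k')\}$ over all $\mathbf k,\mathbf k'$ with entries at least $t$. Clearly $\Gamma_0=0$.

Let $1\le t\le T$, and suppose that such $\mathbf k,\mathbf k'$ differ only in entry $j$. By the rectangle property, the other messages of round $t$ are generated by the same kernels in both cases. It therefore suffices to compare the two laws of
\[
O=(\text{the first $t-1$ rounds, and message $j$ of round $t$}).
\]
In both cases, lower the levels of all machines other than $j$ to $t-1$. The kernel of message $j$ does not change, so each law of $O$ moves by at most $\Gamma_{t-1}$ on average.

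The data of the other machines now depend only on $\omega_0,\dots,\omega_{t-2}$. The map from the data of machine $j$ to $O$ is a mixture of $\mu$-GDP mechanisms, and Step 3 applies to it. Comparing both $k_j$ and $k_j'$ with level $t$ bounds the remaining distance by $2\gamma$. Changing one entry at a time gives $\Gamma_t\le2m(\Gamma_{t-1}+\gamma)$. By Assumption \ref{a6}, for large $C_1$,
\[
\Gamma_T\le(3m)^T\gamma\le e^{-p/20}.
\]

\emph{Step 5: conclusion.} Call the estimator successful if $\hat\theta\in B(a_{\bw},R_{T+1})$. If all machines have level $T$, the transcript is independent of $\omega_T$ given $\omega_0,\dots,\omega_{T-1}$. The balls are disjoint, so success has probability at most $1/|\Omega|$. If all machines have level $T+1$, its probability is at most $1/|\Omega|+\Gamma_T\le2e^{-p/20}$.

Now suppose that the central processor publishes $n$ records. If they have level $0$, they are public randomness and the same bound holds. Raising their level to $T+1$ multiplies the joint density by $L^{(T+1)}$. By (\ref{lr}) and the Cauchy--Schwarz inequality, success then has probability at most $(2e^{p/100-p/20})^{1/2}\le2e^{-p/50}$. This is an average over $\bw$, so it holds for at least one path.
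\end{proof}

Corollary \ref{minimax} follows from Theorems \ref{init}--\ref{priv} and the larger of the two lower bounds. For $T=1$, the condition on $\mu$ gives $\sigma_1\asymp\sigma$.

\end{document}
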